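# Sigmoid and Softmax Gating Have Explicit Critical Slopes in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of sigmoid gating in mixture of experts distinguishes two regimes, according to whether the gating slopes vanish. We ask how large the slopes must be before the favorable regime begins. For generic mixtures of polynomial or ReLU experts with slopes of order $\varepsilon$, we show that the local minimax risk of expert estimation is of order $\min\{1,n^{-1/2}\varepsilon^{-\kappa}\}$, and that least squares attains it. The critical slope is therefore $n^{-1/(2\kappa)}$. For $k$ polynomial experts in dimension $d$, we determine the integer $\kappa$ for all $k$ outside a set of density zero. It grows like $(d!\,(2d+1)k)^{1/d}$. For ReLU experts we determine it for every $k$. Neither gate dominates the other. In high dimension, softmax gating needs polynomially fewer samples when there are few nonlinear experts, while sigmoid gating needs polynomially fewer when there are many ReLU experts or many experts of degree at least three. With many linear experts the two gates tie.

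## 1 Introduction

A mixture of experts (MoE) combines several regression functions through input-dependent weights, called gates [1]. The weights are usually computed by a softmax. An alternative gives each expert its own sigmoid, so that the weights are not coupled.

Nguyen, Ho and Rinaldo [2] compared these choices through the rate of expert estimation. Their analysis has two regimes. In Regime 1 the over-specified gating slopes are all zero, and in Regime 2 at least one is nonzero. For polynomial experts they report rates slower than any polynomial in the first regime and parametric rates in the second. Their case for the sigmoid gate rests on the second regime.

A finite sample cannot separate a zero slope from a sufficiently small one, so there must be a transition between the regimes. Its location matters. The Regime 2 experiments in [2] use slopes of norm about $0.1$, and trained routers can become nearly uniform [3]. This paper locates the transition and determines which gate passes through it first.

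**Related works.** Rates at a fixed true parameter are known for Gaussian MoE [4], softmax gating regression [5], sigmoid gating regression [2] and normalized sigmoid gating [6], where two regimes appear again. Pham et al. [7] study a learnable temperature, also at a fixed truth. Other work treats experts that approach one another [8, 9], or the opposite limit of hard routing [10]. To our knowledge, the sharp dependence of the risk on vanishing gating slopes has not been determined for either gate.

Our methods have two precedents. Rank conditions on Taylor coefficients govern the flat limit of kernel matrices [11], and similar conditions on moments govern orbit recovery at high noise [12]. Theorem 1 is a reduction of this type. To compute the ranks, we adapt the stationarity argument of Ådlandsvik [13], Nenashev [14], and Blomenhofer and Casarotti [15].

**Problem setup.** Let $d,k\ge2$. We observe i.i.d. pairs $(X_m,Y_m)$, $m\in[n]$, with $X_m\sim\mu$ on $\mathbb R^d$ and

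$$Y_m=f_{\theta,\varepsilon}(X_m)+\xi_m,\qquad f_{\theta,\varepsilon}(x)=\sum_{i=1}^k g_i(\varepsilon x)\,\varphi(a_i^\top x).$$

The noise $\xi_m\sim\mathcal N(0,\nu)$, $\nu>0$, is independent of $X_m$. The parameter is $\theta=(u_i,b_i,a_i)_{i\le k}$, and the gate is either

$$g_i(t)=\sigma(u_i^\top t+b_i)\qquad\text{or}\qquad g_i(t)=\frac{\exp(u_i^\top t+b_i)}{\sum_{l}\exp(u_l^\top t+b_l)},$$

where $\sigma(z)=1/(1+e^{-z})$. For the softmax we fix $u_1=0$ and $b_1=0$. The gating slopes are $\varepsilon u_i$, so $\varepsilon$ measures the distance to Regime 1.

The experts are polynomial, $\varphi(z)=z^p$ with $p\ge1$, or ReLU, $\varphi(z)=z_+$. Both types are positively homogeneous. At $\varepsilon=0$ the scale of an expert can thus be traded against the gating biases, and the experts are not identifiable. This includes ReLU experts, for which the Regime 1 rate listed in [2] cannot apply to the scale. Homogeneity also lets a surplus component split an expert exactly into two rescaled copies. We therefore take $k$ to be known.

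**Least squares estimation.** Let $\Theta$ be a closed ball around a point $\theta^*$, with radius independent of $n$ and $\varepsilon$. Write $a=(a_1,\dots,a_k)$. We study

$$\widehat\theta_n\in\arg\min_{\theta\in\Theta}\sum_{m=1}^n\big(Y_m-f_{\theta,\varepsilon}(X_m)\big)^2,\qquad \mathcal R_n(\varepsilon)=\inf_{\widetilde a}\sup_{\theta\in\Theta}\mathbb E_\theta\|\widetilde a-a\|,$$

where the infimum is over all estimators. On a small ball, this loss is equivalent to the expert part of the Voronoi loss used for Regime 2 in [2].

**Technical challenges.** Each further Taylor coefficient of the gate costs a factor $\varepsilon$, so we must find how many coefficients determine the experts. Counting parameters can give the wrong answer, because certain perturbations escape the highest available coefficients, which contain most of the equations. We have to show that no further obstruction exists. The nondefectivity theorem of [15] does not apply, since it requires an irreducible representation and Taylor polynomials mix several degrees. The softmax denominator also couples all the experts.

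**Contributions.**

**(C.1) A sharp threshold.** The risk is of order $\min\{1,n^{-1/2}\varepsilon^{-\kappa}\}$, uniformly in $n$ and small $\varepsilon$, with no logarithmic factor (Theorem 1).

**(C.2) The exponent.** For polynomial experts we give bounds on $\kappa$ that coincide for a density-one set of $k$ (Theorems 2 and 3). For ReLU experts we find $\kappa$ for all $k$ (Theorem 4).

**(C.3) A comparison of the gates.** The better gate depends on the number and the degree of the experts, as Table 1 shows.

*Table 1. The exponent $\kappa$ for $k=\lfloor d^\gamma\rfloor$, with $\gamma>0$ not an integer, $r=\lceil\gamma\rceil$, and $d$ large. A fixed small error requires $n\asymp\varepsilon^{-2\kappa}$ samples.*

| | Linear experts | Degree $p\ge2$ | ReLU experts |
|---|---|---|---|
| Sigmoid | $r+1$ | $\max\{2,\ r+2-p\}$ | $2$ |
| Softmax | $r+1$ if $r\ge2$; $2$ or $3$ if $r=1$ | $r$ | $r$ |

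**Outline.** Section 2 reduces the statistical problem to a rank condition. Section 3 states the exponents, Section 4 evaluates them in examples, and Section 5 discusses them. The proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$. *Generic* means outside a Lebesgue null set. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $\varepsilon$. Let $S^l$ be the space of real homogeneous polynomials of degree $l$ in $t\in\mathbb R^d$. Put

$$N_l=\dim S^{p+l},\qquad D_j=\sum_{l=0}^jN_l=\binom{p+j+d}{d}-\binom{p-1+d}{d},\qquad D_{-1}=0,$$

$$\ell(m)=\min\{j\ge0:D_j\ge m\},\qquad r(m)=\min\Big\{j\ge0:\binom{j+d}{d}\ge m\Big\}.$$

## 2 Preliminaries

We make two assumptions throughout.

**(A.1) Design.** The law $\mu$ has bounded support and a density that is positive near the origin.

**(A.2) Parameters.** The center $\theta^*$ is generic, and the radius of $\Theta$ is a sufficiently small positive constant.

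Let $g_{il}\in S^l$ be the degree $l$ Taylor term of $g_i$ at the origin. We record the information that appears at order $\varepsilon^l$ in a vector $F_l(\theta)$. For polynomial experts, set

$$F_l=\sum_{i=1}^k g_{il}(t)\,(a_i^\top t)^p\in S^{p+l}.$$

For ReLU experts, set

$$F_0=\big(a_i/\|a_i\|,\ \|a_i\|g_{i0}\big)_{i\le k},\qquad F_l=\big(\|a_i\|g_{il}\big)_{i\le k}\quad(l\ge1).$$

In both cases $J_j=(F_0,\dots,F_j)$ is analytic on the connected set where all $a_i\neq0$.

**Definition 1 (Flatness exponent).** Order $j$ *identifies the experts* if, at a generic $\theta$, every tangent vector $\dot\theta\in\ker \mathrm dJ_j(\theta)$ has $\dot a=0$. The flatness exponent $\kappa$ is the least such $j$.

The condition says that $\mathrm dJ_j$ and $\mathrm d(J_j,a)$ have equal rank. By analyticity, it either holds generically or fails generically. If it holds for $j$, it holds for $j+1$.

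**Theorem 1.** *Suppose that $\mathrm dJ_M$ is generically injective for some $M$. Then there are $c,C,\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\min\Big\{1,\frac1{\sqrt n\,\varepsilon^{\kappa}}\Big\}\le\mathcal R_n(\varepsilon)\le\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat a_n-a\|\le C\min\Big\{1,\frac1{\sqrt n\,\varepsilon^{\kappa}}\Big\}.$$

The proof is in Appendix A.1. Along a sequence $\varepsilon_n\to0$, the experts can therefore be estimated consistently over $\Theta$ if and only if $\varepsilon_n\,n^{1/(2\kappa)}\to\infty$.

## 3 Convergence Rates for Expert Estimation

### 3.1 Polynomial Experts

We begin with the sigmoid gate.

**Theorem 2.** *For sigmoid gating with experts of degree $p\ge1$, Theorem 1 applies, and*

$$\max\big\{\ell(k)+2,\ \ell\big((2d+1)k\big)\big\}\ \le\ \kappa\ \le\ \max\big\{\ell(k)+2,\ \ell\big((2d+1)(k+d)\big)\big\}.$$

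The proof is in Appendix A.3. We make three remarks.

**(i)** The term $\ell((2d+1)k)$ compares the number of Taylor coefficients with the number of parameters.

**(ii)** The term $\ell(k)+2$ has a different source. When an expert is rescaled, its gate can adjust its bias and its steepness so as to restore any two Taylor terms. If it restores the top two, the $k$ scales must be read from the remaining terms.

**(iii)** The bounds can differ only if $(2d+1)k\le D_j<(2d+1)(k+d)$ for some $j$. This leaves at most $d$ values of $k$ for each $j$, and hence $O(K^{1/d})$ values of $k\le K$.

**Theorem 3.** *For softmax gating with experts of degree $p$ and $d\ge p+3$, Theorem 1 applies. Let $\ell_0=\ell((2d+1)k-d-1)$. If $p\ge2$, then*

$$\max\{r(k),\ \ell_0\}\le\kappa\le\max\big\{r(k),\ \ell\big((2d+1)(k+2d)\big)\big\}.$$

*If $p=1$, then*

$$\max\{r(k)+1,\ \ell_0\}\le\kappa\le\max\big\{r(k+3d)+1,\ \ell\big((2d+1)(k+4d)\big)\big\}.$$

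The proof is in Appendix A.4. Here the biases can absorb a rescaling of the experts so that only the softmax denominator changes. Recovering the $k$ scales from that single function is an interpolation problem, which explains the term $r(k)$.

### 3.2 ReLU Experts

The kinks of ReLU experts separate the summands from one another, so only the obstruction from the scales remains.

**Theorem 4.** *For ReLU experts, Theorem 1 applies with $\kappa=2$ under sigmoid gating and with $\kappa=r(k)$ under softmax gating.*

The proof is in Appendix A.5. Softmax has the smaller exponent when $k\le d+1$. The exponents agree when $d+1<k\le\binom{d+2}2$, and sigmoid has the smaller one beyond that range.

**Corollary 1.** *(a) Fix $p$ and $d\ge p+3$. For all but $O(K^{1/d})$ values of $k\le K$, both gates have the same exponent for polynomial experts, namely*

$$\kappa=\ell((2d+1)k)\sim\big(d!\,(2d+1)k\big)^{1/d}.$$

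*(b) Fix $p$ and a non-integer $\gamma>0$. Table 1 holds for all sufficiently large $d$.*

*Proof.* For (a), both $\ell(m)$ and $r(m)$ are asymptotic to $(d!\,m)^{1/d}$. The second term in each maximum therefore dominates for large $k$. These terms agree unless $k$ is within $4d$ of some $D_j/(2d+1)$.

For (b), $D_j$ is of order $d^{p+j}$ as $d\to\infty$. Hence $r(k)=r$ and $\ell(k)=(r-p)_+$. If $\gamma>1$, the second terms are at most $(r+1-p)_+$, and $r(k+3d)=r$. If $\gamma<1$, they are at most $(3-p)_+$, and $r(k+3d)=2$. Substitute these values into Theorems 2–4. ∎

## 4 Numerical Examples

Table 2 evaluates the theorems at $d=32$, the dimension used in [2]. It involves no simulation.

*Table 2. Flatness exponents (sigmoid, softmax) at $d=32$.*

| $k$ | Linear | Quadratic | Cubic | ReLU |
|---|---|---|---|---|
| 8 | (2, 2 or 3) | (2, 1) | (2, 1) | (2, 1) |
| 256 | (3, 3) | (2, 2) | (2, 2) | (2, 2) |
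| 4096 | (4, 4) | (3, 3) | (2, 3) | (2, 3) |

The experiments in [2] have $k=8$. At that size, ReLU experts require $n\asymp\varepsilon^{-4}$ samples under sigmoid gating and $n\asymp\varepsilon^{-2}$ under softmax gating.

## 5 Discussion

For homogeneous experts, the passage from flat to informative gates takes place at slope $n^{-1/(2\kappa)}$.

**Practical implications.**

**(I.1) The unfavorable regime widens with the number of polynomial experts.** Their exponent is unbounded in $k$. With many experts, even a very large increase in the sample size lowers the critical slope only slightly.

**(I.2) Near flat routing, the better gate depends on the experts.** Normalization supplies a constraint that fixes the scales of a few nonlinear experts cheaply. Separate sigmoid gates pay off when the experts are numerous and nonlinear enough to be told apart.

**Limitations and future directions.**

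1. The bounds for polynomial experts leave short windows of $k$ undecided. One of them is softmax gating with at most $d+1$ linear experts.
2. The results are local and generic, with known $k$ and $\varepsilon$, and each gate is evaluated in its own well-specified model. We do not track the dependence of the constants on $k,d,p$ and $\Theta$.
3. The experts have no intercepts. The lower bounds persist in any larger model that contains ours, but we have not proved matching upper bounds with intercepts.

## A Proof of Main Results

### A.1 Proof of Theorem 1

Choose $\theta^*$ so that $\mathrm dJ_j$ and $\mathrm d(J_j,a)$ have maximal rank for all $j\le M$, and so that the $a_i^*$ are pairwise linearly independent. These conditions define an open set of full measure. Put

$$\Psi_\varepsilon=(F_0,\varepsilon F_1,\dots,\varepsilon^MF_M).$$

The symbol $\Delta$ denotes the difference of a quantity between two points of $\Theta$.

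**Step 1 - Equivalence of distances.** We claim that, for small $\varepsilon$,

$$\|\Delta\Psi_\varepsilon\|\lesssim\|\Delta f\|_{L^2(\mu)}\le\|\Delta f\|_{L^\infty(\mu)}\lesssim\|\Delta\Psi_\varepsilon\|.\tag{1}$$

Taylor's formula for the gates, with integral remainder, gives

$$f_{\theta,\varepsilon}=H(\Psi_\varepsilon(\theta))+\varepsilon^{M+1}R_{\theta,\varepsilon}.$$

Here $H$ does not depend on $\varepsilon$, and $R_{\theta,\varepsilon}(x)$ is Lipschitz in $\theta$, uniformly over $\varepsilon\le1$ and the support of $\mu$. Since $\mathrm dJ_M(\theta^*)$ is injective and $\Theta$ is small, $\|\Delta\Psi_\varepsilon\|\gtrsim\varepsilon^M\|\Delta\theta\|$. The remainder thus contributes $O(\varepsilon)\|\Delta\Psi_\varepsilon\|$, and it suffices to prove (1) for $H$.

For polynomial experts, $H$ adds homogeneous polynomials of different degrees. It is linear and injective, so the claim follows from equivalence of norms.

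For ReLU experts, $H=\sum_iQ_i(x)(v_i^\top x)_+$, where the $v_i$ are unit vectors and the $Q_i$ are polynomials of degree at most $M$. This map is locally Lipschitz into $L^\infty(\mu)$. It is $C^1$ into $L^2(\mu)$ by dominated convergence, because hyperplanes are $\mu$-null. At $\Psi_0(\theta^*)$ each $Q_i$ is a constant $c_i>0$, and the derivative is

$$\sum_i\big[\dot Q_i(x)\,v_i^\top x+c_i\,\dot v_i^\top x\big]\mathbf 1\{v_i^\top x>0\},\qquad \dot v_i\perp v_i.$$

Suppose that this vanishes. Comparing two chambers that are adjacent across $v_i^\perp$ shows that the $i$th bracket is the zero polynomial. Restriction to $v_i^\perp$ gives $\dot v_i=0$, and then $\dot Q_i=0$. The derivative is therefore injective, and $H$ is bi-Lipschitz near $\Psi_0(\theta^*)$. This proves (1).

**Step 2 - Upper bound.** We use [16, Theorem 2.14.1]. It states that a suitably measurable class $\mathcal M$ with envelope $\Phi$ satisfies

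$$\mathbb E\sup_{h\in\mathcal M}|(\mathbb P_n-\mathbb P)h|^2\lesssim \frac{I^2\,\mathbb P\Phi^2}{n},\qquad I=\sup_Q\int_0^1\sqrt{1+\log N(\tau\|\Phi\|_{Q,2},\mathcal M,L^2(Q))}\,\mathrm d\tau,$$

where $N$ is the covering number and $Q$ ranges over finitely supported probability measures.

Let $\theta_0\in\Theta$ be the truth, and set

$$h_\theta=(f_\theta-f_{\theta_0})^2-2\xi(f_\theta-f_{\theta_0}),\qquad L(\theta)=\|\Psi_\varepsilon(\theta)-\Psi_\varepsilon(\theta_0)\|.$$

By (1), $\mathbb Ph_\theta\gtrsim L(\theta)^2$ and $|\Delta h|\le C(1+|\xi|)\|\Delta\Psi_\varepsilon\|$. The class $\{h_\theta:L(\theta)\le\eta\}$ thus has envelope $C(1+|\xi|)\eta$. Its integral $I$ is bounded uniformly in $\eta$, $\varepsilon$ and $\theta_0$, because $\Psi_\varepsilon$ takes values in a fixed finite-dimensional space.

Since $\mathbb P_nh_{\widehat\theta_n}\le0$, Markov's inequality gives

$$\Pr\big(\eta/2<L(\widehat\theta_n)\le\eta\big)\lesssim\frac1{n\eta^2}.$$

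Summing over $\eta=2^ln^{-1/2}$, $l\geq1$, yields $\mathbb EL(\widehat\theta_n)\lesssim n^{-1/2}$.

The map $J_\kappa$ has constant rank near $\theta^*$, and $a$ has zero derivative along its fibers. By the constant rank theorem, $a$ is locally a Lipschitz function of $J_\kappa$. Hence

$$\|\Delta a\|\lesssim\|\Delta J_\kappa\|\le\varepsilon^{-\kappa}\|\Delta\Psi_\varepsilon\|.$$

As $\Theta$ is bounded, the upper bound follows.

**Step 3 - Lower bound.** By minimality of $\kappa$ and the constant rank theorem, there is a smooth curve $\theta(\tau)$ through $\theta^*$ on which $J_{\kappa-1}$ is constant and $\dot a(0)\ne0$. (If $\kappa=0$, the first condition is empty.) By (1),

$$\|f_{\theta(\tau),\varepsilon}-f_{\theta^*,\varepsilon}\|_{L^2(\mu)}\lesssim\varepsilon^\kappa\tau,\qquad\text{while}\qquad\|a(\tau)-a^*\|\gtrsim\tau.$$

The Kullback–Leibler divergence between the two sample laws is $O(n\varepsilon^{2\kappa}\tau^2)$. Take $\tau$ to be a small multiple of $\min\{1,n^{-1/2}\varepsilon^{-\kappa}\}$. By Pinsker's inequality their total variation distance is at most $1/2$, so every estimator has risk $\gtrsim\tau$ at one of the two points. ∎

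### A.2 Auxiliary Results

We use three elementary facts.

**(F1)** The generic rank of an analytic matrix is its maximal rank. It is therefore at least the rank of any matrix obtained from its values by invertible row and column operations and by limits.

**(F2)** For $u_1=0$ and generic $u_2,\dots,u_k$, the Taylor polynomials of degree $j$ of the functions $e^{u_i^\top t}$ are linearly independent if and only if $j\ge r(k)$. Indeed, their independence is equivalent to that of the evaluations at the $u_i$ on polynomials of degree at most $j$. Until the evaluations span the dual space, a new point can be chosen outside the zero set of a nonzero polynomial that vanishes at the earlier points.

**(F3)** The ratios $N_{l+1}/N_l=(p+l+d)/(p+l+1)$ exceed one and decrease. Hence, for $j\ge2$,

$$D_{j-1}^2-D_jD_{j-2}=N_{j-1}D_{j-1}-N_jD_{j-2}\ge\sum_{l=0}^{j-2}(N_{j-1}N_{l+1}-N_jN_l)\ge0.$$

Now let $T(\zeta)\subseteq V$ be the column space of a matrix that depends analytically on a Euclidean parameter $\zeta$. Subspaces are *independent* if their sum is direct. A *symmetry* of the family is a map $G\in GL(V)$ with $G\,T(\zeta)=T(\phi(\zeta))$ for some diffeomorphism $\phi$. For a subspace $W$, let $\rho(W)$ be the generic dimension of $T(\zeta)\cap W$.

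**Lemma 1.** *If $m$ generic members of the family are not independent, then there is a subspace $W$, invariant under all symmetries, such that $\rho=\rho(W)\ge1$ and*

$$\dim W\le(m-1)\rho+\binom\rho2.\tag{2}$$

*Moreover, $m$ generic members have independent images in $V/W$.*

The construction of $W$ is the stationarity argument of [13–15]. We add the count (2), which involves only the part of each member that lies in $W$ and has no slack when $\rho\le2$.

*Proof.* Write $T_i=T(\zeta_i)$, and let $c_i$ be the generic dimension of $T_0\cap(T_1+\dots+T_i)$. This sequence is bounded and nondecreasing, with $c_0=0$ and $c_{m-1}\ge1$. Let $h\ge m-1$ be the first index with $c_h=c_{h+1}$.

Replacing one of $T_1,\dots,T_h$ by a fresh generic member does not change $T_0\cap(T_1+\dots+T_h)$. Indeed, both versions equal the intersection of $T_0$ with the sum of all $h+1$ spaces. After $h$ replacements, Fubini's theorem shows that the intersection almost everywhere equals a space $K(\zeta_0)$ that depends only on $\zeta_0$.

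Let $W$ be the smallest subspace that contains $K(\zeta)$ for almost every $\zeta$. It is invariant under symmetries, which preserve null sets. A generic sum $T_1+\dots+T_h$ contains almost every $K(\zeta_0)$, so it contains $W$. Consequently $T_0\cap W=K(\zeta_0)$, $\rho=c_h\geq1$, and

$$T_0\cap(T_1+\dots+T_h+W)\subseteq W.$$

Permuting the indices, we see that $T_0,\dots,T_h$ are independent modulo $W$. Since $h+1\ge m$, this proves the last assertion.

Write $K_i=T_i\cap W$. Independence modulo $W$ gives $W=K_1+\dots+K_h$ and, for $i\le h$,

$$K_0\cap(K_1+\dots+K_i)=T_0\cap(T_1+\dots+T_i).$$

Therefore $\dim W=\sum_{i=0}^{h-1}(\rho-c_i)$. The first $m-1$ terms are at most $\rho$. By the choice of $h$, the other terms are distinct elements of $\{1,\dots,\rho-1\}$. This gives (2). ∎

**The differentials.** Write $s_i=u_i^\top t$ and $y_i=a_i^\top t$. Encode a tangent vector by

$$\alpha_i=\dot a_i^\top t,\qquad\omega_i=\dot u_i^\top t,\qquad\beta_i=\dot b_i.$$

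For polynomial experts, $J_j$ is the truncation of $F=\sum_ig_iy_i^p$ to the space $V_j=S^p\oplus\dots\oplus S^{p+j}$, which has dimension $D_j$. Power series are always truncated to this space. For the sigmoid gate,

$$\dot F=\sum_i\big[p\,\sigma(s_i+b_i)\,y_i^{p-1}\alpha_i+\sigma'(s_i+b_i)\,y_i^p(\omega_i+\beta_i)\big].\tag{3}$$

For the softmax gate, with $Z=\sum_ie^{s_i+b_i}$ and $\omega_1=\beta_1=0$,

$$Z\dot F=\sum_ie^{s_i+b_i}\big[p\,y_i^{p-1}\alpha_i+(y_i^p-F)(\omega_i+\beta_i)\big].\tag{4}$$

Multiplication by $Z$ is invertible on $V_j$, so it does not affect ranks or kernels.

The next lemma shows that the gating parameters must be counted even when only the experts are of interest.

**Lemma 2.** *Consider polynomial experts. Let $j\ge2$, or let $j=1$, $p\ge2$ and $d\ge5$. If order $j$ identifies the experts, then $D_j\ge dk+(d+1)k'$, where $k'=k$ for sigmoid gating and $k'=k-1$ for softmax gating.*

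*Proof.* Let $m=\min\{k',\,1+\lfloor D_j/(2d+1)\rfloor\}$. We first show that $m$ generic spaces $e^sy^p(\mathbb R+S^1)$, each of dimension $d+1$, are independent in $V_j$.

Invertible linear substitutions are symmetries of this family, and so are multiplications by $e^{s'}$ with $s'\in S^1$. The $S^l$ are irreducible, pairwise non-isomorphic $GL_d(\mathbb R)$-modules. Differentiating in $s'$ shows that an invariant subspace is also closed under multiplication by $S^1$. It therefore has the form $S^{p+l}\oplus\dots\oplus S^{p+j}$.

We have $\rho=d+1$ for $l=0$, $\rho=d$ for $l=1$, and $\rho=0$ otherwise. Since $m-1\le D_j/(2d+1)$, dependence and (2) would imply

$$D_j\le\tfrac12(2d+1)(d+1)\qquad\text{or}\qquad D_j-2D_0<d(d-1).$$

If $j\ge2$, both inequalities are false, because $D_j\ge\binom{d+3}3-1$ and $D_j-2D_0\ge\binom{d+2}3$. If $j=1$, $p\ge2$ and $d\ge5$, both are false because $D_1\ge\binom{d+2}3$ and $D_1-2D_0\ge\binom{d+1}3$. This proves independence.

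These spaces are limits of the rescaled gating columns. In (3), let every $b_i\to-\infty$. In (4), let $b_i\to-\infty$ for $i\ge2$ and let $a_1\to0$, so that $F\to0$. By (F1), the gating columns have generic rank at least $(d+1)m$.

If order $j$ identifies the experts, the $dk$ expert columns are independent modulo the gating columns. Hence

$$D_j\ge dk+(d+1)m\ge(2d+1)m.$$

The definition of $m$ now forces $m=k'$. ∎

### A.3 Proof of Theorem 2

**Step 1 - One expert.** Drop the index $i$, and let $T\subseteq V_j$ be the range of one summand of (3). Generically, $s$ and $y$ are linearly independent and all $\sigma^{(l)}(b)\ne0$. Put $\lambda_l=\sigma^{(l+1)}(b)/\sigma^{(l)}(b)$. The component of the summand in $S^{p+l}$ is

$$\frac{\sigma^{(l)}(b)}{l!}\,s^{l-1}y^{p-1}\big(p\,s\alpha+l\,y\omega+\lambda_l\beta\,sy\big).$$

It vanishes exactly when

$$p\,s\alpha+l\,y\omega+\lambda_l\beta\,sy=0.\tag{$E_l$}$$

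Equation $(E_0)$ determines $\alpha$ and leaves $(\omega,\beta)$ free. For $l\ge1$, divisibility shows that $(E_l)$ forces $\omega=Bs$ and $\alpha=Ay$ for scalars $A,B$. On such vectors, each $(E_l)$ with $l\ge0$ reads

$$pA+lB+\lambda_l\beta=0.$$

As $b\to-\infty$, we have $\sigma^{(l)}(b)=e^b-2^le^{2b}+O(e^{3b})$, and so $\lambda_l=1-2^le^b+O(e^{2b})$. The sequence $2^l$ is strictly convex. Thus any three rows $(p,l,\lambda_l)$ are independent for very negative $b$, and by analyticity for generic $b$. Likewise, any two rows $(l,\lambda_l)$ are generically independent. We obtain the following solution spaces:

- $(E_0)$ alone has a solution space of dimension $d+1$.
- A single $(E_l)$ with $l\ge1$ has a solution space of dimension $2$.
- Any two equations have a line of common solutions, whose nonzero elements have $A\ne0$.
- Any three equations have only the zero solution.

**Step 2 - Lower bound.** Let $j=\ell(k)+1$. For each expert, choose a nonzero common solution of $(E_{j-1})$ and $(E_j)$. The $k$ images lie in $V_{j-2}$, where $V_{-1}=0$. This space has dimension $D_{j-2}<k$. A linear relation among the images gives a kernel vector with $\dot a\ne0$, so $\kappa\ge\ell(k)+2$. Lemma 2, applied with $j=\kappa$, then gives $D_\kappa\ge(2d+1)k$.

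**Step 3 - Upper bound.** Let $j$ be the claimed upper bound. Then

$$j\ge2,\qquad D_{j-2}\ge k,\qquad D_j\ge(2d+1)(k+d).$$

By Step 1, $\dim T=2d+1$. Thus $\mathrm dJ_j$ is generically injective if $k$ generic spaces $T$ are independent.

Suppose that they are not, and take $W$ from Lemma 1. Linear substitutions are symmetries, so $W$ is obtained from $V_j$ by omitting some of the summands $S^{p+l}$. The number $\rho(W)$ is the dimension of the common solutions of the corresponding equations $(E_l)$. Since $\rho\ge1$, Step 1 leaves four cases.

| Omitted indices $l$ | $\rho$ | Right side of (2) | Lower bound on $\dim W$ |
|---|---|---|---|
| none | $2d+1$ | $(2d+1)(k+d-1)$ | $D_j\ge(2d+1)(k+d)$ |
| only $l=0$ | $d+1$ | $(d+1)(k-1+d/2)$ | $\frac23D_j\ge(d+1)(k+d)$ |
| one $l\ge1$ | $2$ | $2k-1$ | $D_{j-1}\ge\sqrt{D_jD_{j-2}}\ge2k$ |
| two | $1$ | $k-1$ | $D_{j-2}\ge k$ |

The last column uses (F3). Every row contradicts (2). Hence $\mathrm dJ_j$ is generically injective, which gives both $\kappa\le j$ and the hypothesis of Theorem 1. ∎

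### A.4 Proof of Theorem 3

**Step 1 - Lower bound.** Write $r=r(k)\ge1$. By (F2), there is $c\ne0$ such that $E=\sum_ic_ie^{s_i+b_i}$ has no terms of degree below $r$. Take

$$\omega_i=0,\qquad\beta_i=c_i-c_1,\qquad\alpha_i=-c_iy_i/p.$$

Since $\sum_ie^{s_i+b_i}(y_i^p-F)=0$, equation (4) becomes $Z\dot F=-FE$. This has no terms of degree below $p+r$, so $\kappa\ge r$.

If $p=1$, take instead $\alpha_i=-c_i(y_i-F_0)$, where $F_0$ is the linear part of $F$. Generically this is not zero for all $i$. Now $Z\dot F=-(F-F_0)E$, which gives $\kappa\ge r+1$.

In both cases Lemma 2 applies with $j=\kappa$, and yields $\kappa\ge\ell_0$.

**Step 2 - Decoupling the experts.** Let $j$ be the claimed upper bound. Then $j\ge1$, and $j\ge3$ when $p=1$. In particular, $p+j\ge3$. We show that $\mathrm dJ_j$ is generically injective by passing to limits in (4).

Call the first $k_0$ experts the *base*, where $k_0=1$ if $p\ge2$ and $k_0=2$ if $p=1$. For $i>k_0$, divide the columns of expert $i$ by $e^{b_i}$ and let $b_i\to-\infty$. Then $F$ tends to the function $F^\circ$ of the base model.

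Next replace $a_i$ by $\Lambda a_i$ for $i>k_0$, perform column operations within each expert, and let $\Lambda\to\infty$. The $2d+1$ columns of expert $i$ become

$$e^{s_i}y_i^{p-1}t_v,\qquad e^{s_i}y_i^pt_v\quad(v\in[d]),\qquad e^{s_i}Q.$$

Here $Q=F^\circ$ if $p\ge2$, and $Q$ is $F^\circ$ minus its linear part if $p=1$. The last column comes from $e^{s_i}(y_i^p-F^\circ)$, by subtracting a combination of the first $d$ columns before taking the limit.

Put $z=t_1$. If $p\ge2$, choose $y_1=z$. Then $Q=z^p$, and the base columns span $\mathcal B=z^{p-1}S^1$, of dimension $d$.

If $p=1$, then $F^\circ=y_1+\sigma(s_2+b_2)(y_2-y_1)$. Its $3d+1$ columns are generically independent. Indeed, for a kernel vector, the variation of the second summand satisfies $(E_1)$, $(E_2)$ and $(E_3)$. It is therefore zero, and then so is the variation of $y_1$. Choose a sequence of generic base parameters with

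$$\tau\to0,\qquad s_2/\tau\to z,\qquad y_2-y_1\to z,\qquad b_2\to0.$$

Then $4Q/\tau\to z^2$. Replace the base columns by an orthonormal basis of their span. Along a subsequence, this converges to a basis of a space $\mathcal B$ of dimension $3d+1$.

Let $q=\max\{p,2\}$ and $m=k-k_0$. Consider the family

$$T=e^s\,T^\circ,\qquad T^\circ=y^{p-1}S^1+y^pS^1+\mathbb Rz^q.$$

Its members have dimension $2d+1$ when $y\notin\mathbb Rz$. By (F1), it suffices to prove that $\mathcal B$ and $m$ generic members are independent.

**Step 3 - Invariant subspaces.** Put $m'=m+\dim\mathcal B$. This equals $k+d-1$ if $p\ge2$, and $k+3d-1$ if $p=1$. By the choice of $j$,

$$D_j\ge(2d+1)(m'+d).\tag{5}$$

If $m'$ generic members are independent, set $W=0$ and go to Step 4. Otherwise take $W$ from Lemma 1, applied with $m'$.

The symmetries include multiplication by $e^{s'}$ and all invertible linear substitutions that preserve the line $\mathbb Rz$. Hence $W$ is graded, $W$ is closed under multiplication by $S^1$, and $T\cap W=e^s(T^\circ\cap W)$. We also have the implication

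$$z^iP\in W,\quad P\in S^l,\quad z\nmid P\qquad\Longrightarrow\qquad z^iS^l\subseteq W.\tag{6}$$

To see this, choose $c_2,\dots,c_d$ with $P(0,c_2,\dots,c_d)\ne0$, and take any $w\in S^1$. Substitute $t_1\mapsto\tau t_1$ and $t_v\mapsto c_vw+\tau t_v$ for $v\ge2$. This substitution is invertible for small $\tau\neq0$. Dividing by $\tau^i$ and letting $\tau\to0$ gives $z^iw^l\in W$. The powers $w^l$ span $S^l$, which proves (6).

We now exclude three cases.

*Case 1: $S^p\subseteq W$.* Then $W=V_j$ and $\rho=2d+1$, so (2) contradicts (5).

*Case 2: $S^p\not\subseteq W$ and $S^{p+1}\subseteq W$.* By (6), the degree $p$ elements of $W$ are divisible by $z$. This gives $\rho\le d+2$. On the other hand,

$$\dim W\ge D_j-D_0\ge\frac{p+d}{2p+d+1}\,D_j\ge(d+2)(m'+d).$$

The last step uses (5) and $d^2-2d-2\ge3p$, which follows from $d\ge p+3$. This contradicts (2).

*Case 3: $S^{p+1}\not\subseteq W$, and $T^\circ\cap W\not\subseteq\mathbb Rz^q$ for some $y\notin\mathbb Rz$.* By (6), all elements of $W$ of degree $p$ or $p+1$ are divisible by $z$. Hence, for every $y\notin\mathbb Rz$,

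$$T^\circ\cap W\subseteq\operatorname{span}\{zy^{p-1},\,zy^p,\,z^q\},$$

and $\rho\le3$. By assumption, $W$ contains a form $zP$ with $z\nmid P$ and $\deg P\in\{p-1,p\}$. Then (6) gives $zS^p\subseteq W$, so $\dim W\ge D_{j-1}$. Since $p+j\ge3$ and $d\ge4$,

$$\frac{D_j}{D_{j-1}}\le1+\frac{N_j}{N_{j-1}}\le\frac{d+5}3\le\frac{2d+1}3.$$

Thus $\dim W\ge3(m'+d)$, whereas (2) gives $\dim W\le3m'$.

The only remaining possibility is that $T\cap W=\mathbb Re^sz^q$ generically, with $\rho=1$. If $p=1$, then $W$ contains all multiples of $z^2$ in $V_j$, so

$$\dim W\ge\binom{j-1+d}d\ge k+3d>m'.$$

This again contradicts (2). We conclude that either $W=0$, or $p\ge2$ and $T\cap W=\mathbb Re^sz^p$.

**Step 4 - Adding the base.** Use bars for images in $V_j/W$. Generic spaces $\bar T_1,\dots,\bar T_{m'}$ are independent. The intersection $\bar{\mathcal B}\cap\bigoplus_i\bar T_i$ has dimension at most $\dim\mathcal B$, so it projects injectively to the sum of some set of at most $\dim\mathcal B$ summands. It follows that $\bar{\mathcal B}$ meets the sum of some $m$ of the $\bar T_i$ trivially. Generic dimensions do not depend on the choice of indices, so we may take these to be the first $m$.

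Consider a relation $w_0+w_1+\dots+w_m=0$ with $w_0\in\mathcal B$ and $w_i\in T_i$. By the previous paragraph, every $w_i$ lies in $W$. If $W=0$, the relation is trivial.

Otherwise $p\ge2$ and $w_i=c_ie^{s_i}z^p$ for $i\ge1$. Then $w_0\in z^{p-1}S^1$ is divisible by $z^p$, so $w_0=c_0z^p$. The relation says that $c_0+\sum_{i=1}^{k-1}c_ie^{s_i}$ has no terms of degree at most $j$. Since $j\ge r(k)$, (F2) gives $c=0$.

This proves the independence required in Step 2. Hence $\mathrm dJ_j$ is generically injective, and $\kappa\le j$. ∎

### A.5 Proof of Theorem 4

The vector $F_0$ contains the directions $a_i/\|a_i\|$. Every kernel vector of $\mathrm dJ_j$ therefore has $\dot a_i=A_ia_i$ for scalars $A_i$. The remaining conditions say that each $A_ig_i+\dot g_i$ has no terms of degree at most $j$.

**Sigmoid gate.** For each expert, these conditions are $(E_0),\dots,(E_j)$ with $p=1$ and $\alpha=Ay$. By Step 1 of Appendix A.3, they have a solution with $A\ne0$ when $j=1$, and only the zero solution when $j=2$. Hence $\kappa=2$, and $\mathrm dJ_2$ is generically injective.

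**Softmax gate.** After division by $g_i$, the conditions say that

$$A_i+\beta_i+\omega_i-\dot Z/Z\tag{7}$$

has no terms of degree at most $j$, for every $i$. If $j\ge1$, subtracting the expression with $i=1$ gives $\omega_i=0$ and $\beta_i=A_1-A_i$. With these values, and for any $j\ge0$, every expression (7) equals

$$Z^{-1}\sum_lA_le^{s_l+b_l}.$$

By (F2), there is a kernel vector with $A\ne0$ when $j<r(k)$, and the kernel is trivial when $j\ge r(k)\ge1$. Hence $\kappa=r(k)$, and $\mathrm dJ_{r(k)}$ is generically injective. ∎
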